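# Only Gaussians Temper by Covariance: Rigidity and Sharp Stability of the Posterior Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

The response of a noisy score to power tempering is a posterior-covariance term plus a residual, and the residual vanishes for Gaussian data. We ask what a zero or small residual reveals about the data. Contour integrals of the residual count complex zeros of the noisy density, so exactness at a single noise level forces Gaussianity. Under bounds on the second moment and entropy, a residual of size $\varepsilon$ places the data within $O(1/\sqrt{\log(1/\varepsilon)})$ of a Gaussian. This rate is optimal in every dimension $d\ge2$, even for smooth strongly log-concave data and even when distance is measured after noising. In dimension one, the same regularity gives a rate faster than every power of $1/\log(1/\varepsilon)$. The extremal densities are built from an expansion of the tempered log-density whose coefficients are chromatic polynomials. All results also hold for the first-order error of time-shifted temperature sampling, which is minus the gradient of posterior entropy.

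## 1 Introduction

Temperature sampling replaces a density $p$ by one proportional to $p^\gamma$. A diffusion model only has access to noisy scores, so it needs a rule for how those scores change with $\gamma$. Goyal and Yadav (2026) decompose the derivative at $\gamma=1$ as

$$h=Bs+r,\qquad r=\nabla(\Phi+\nu).$$

Here $s$ is the noisy score, $B$ the normalized posterior covariance, $\Phi$ a covariance mismatch, and $\nu$ the posterior negentropy. They prove that $r=0$ for Gaussians and propose $r$ as a diagnostic of the regime the data are in.

This leaves a converse question. The gradients of $\Phi$ and $\nu$ may have opposite directions. Can they cancel, making the covariance rule exact for non-Gaussian data? If not, how nearly can they cancel?

We show that exact cancellation is impossible, while cancellation to exponential accuracy does occur. For $d\ge2$, among densities with bounded second moment and entropy,

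$$\sup\bigl\{\operatorname{dist}(p,\text{Gaussians}):\ \|r\|_{L^2}\le\varepsilon\bigr\}\ \asymp\ \frac1{\sqrt{\log(1/\varepsilon)}}.$$

Thus a law at distance $\kappa$ from every Gaussian has residual at least $e^{-C/\kappa^2}$, and can have residual as small as $e^{-c/\kappa^2}$.

Logarithmic rates are familiar from Gaussian deconvolution, where noise hides fine oscillations. The mechanism here is different. Our examples have uniformly smooth potentials, and their non-Gaussianity is still of order $\kappa$ after noising. At an isotropic Gaussian, the potential of the residual linearizes to a Laplacian, which cannot detect the harmonic cubic $x_1^3-3x_1x_2^2$. We correct this perturbation through about $\kappa^{-2}$ orders. There is no harmonic cubic on the line, and there we prove that smoothness improves the rate.

## 2 Related Work

Gaussian data are known to make temporal score rescaling (Xu et al., 2025), time shifting (Li et al., 2026), and the covariance rule (Goyal and Yadav, 2026) exact. We are not aware of an earlier converse for these rules. The closest stability results concern nearly linear posterior means (Calmon et al., 2018; Barnes and Dytso, 2025). Appendix E compares these results with ours and credits the techniques we borrow.

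## 3 Exactness at One Noise Level

Tempering commutes with dilations, so a fixed channel $a_tX_0+\sigma_tZ$ can be rescaled to

$$Y=X+Z,\qquad Z\sim\mathcal N(0,I_d).$$

Let $X$ have density $p$ with $\int p|\log p|<\infty$. Write $P_\tau$ for convolution with $\mathcal N(0,\tau I)$, $P=P_1$, and $\pi_y$ for the law of $X$ given $Y=y$. Set

$$q=Pp,\qquad s=\nabla\log q,\qquad B=I+\nabla s=\operatorname{Cov}(\pi_y),\qquad h=\nabla\frac{P(p\log p)}q .$$

When $p^\gamma$ is integrable for $\gamma$ near one, $h=\partial_\gamma\nabla\log P(p^\gamma)|_{\gamma=1}$.

### 3.1 A family of residuals

For $\theta\in[0,1]$, define

$$\Psi^\theta=\frac{P(p\log p)}q-\log q-\frac12|s|^2-\frac\theta2\operatorname{div}s,\qquad r^\theta=\nabla\Psi^\theta=h-Bs-\frac\theta2\nabla\operatorname{tr}B. \tag{1}$$

The case $\theta=0$ is the covariance residual. By Goyal and Yadav (2026, Theorem 3),

$$\Psi^0=\Phi+\nu,\qquad \Phi=\tfrac12(\operatorname{tr}B-d-\log\det B),\qquad \nu(y)=\min_{g\text{ Gaussian}}\mathrm{KL}(\pi_y\|g). \tag{2}$$

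The case $\theta=1$ is the first-order error of the time-shifted score $\gamma\nabla\log P_\gamma p$ of Li et al. (2026). Indeed, by the heat equation, the derivative of that score at $\gamma=1$ is $Bs+\frac12\nabla\operatorname{tr}B$.

Let $\operatorname{Ent}$ denote differential entropy. Bayes' rule and $\mathbb E[|X-y|^2\mid Y=y]=|s|^2+\operatorname{tr}B$ give

$$\Psi^\theta(y)=-\operatorname{Ent}(\pi_y)+\frac{1-\theta}2\operatorname{tr}B(y)+\text{const}. \tag{3}$$

### 3.2 The residual counts complex zeros

Both $q$ and $P(p\log p)$ extend to entire functions on $\mathbb C^d$. Every term of $\Psi^\theta$ except $-\log q$ is therefore single-valued and meromorphic. For $u\in\mathbb C^d$ and any circle on which $q(\zeta u)\neq0$, the argument principle gives

$$-\frac1{2\pi i}\oint_{|\zeta|=\rho}u\cdot r^\theta(\zeta u)\,\mathrm d\zeta=\#\{|\zeta|<\rho:\ q(\zeta u)=0\}. \tag{4}$$

The dot product is bilinear, and zeros are counted with multiplicity. The same obstruction applies to a much larger class of rules.

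**Theorem 1 (Rigidity).** *Let $c\ne0$. Let $F(y)$ be a polynomial in $y$, in the scores $\nabla\log P_\tau p(y)$ at finitely many levels $\tau>0$, and in finitely many of their derivatives. If*

$$h=cs+\nabla F$$

*on a set of positive Lebesgue measure, then $p$ is Gaussian.*

*Proof.* By analyticity, the identity extends to $c\nabla q/q=\nabla(f_1/f_2)$ on $\mathbb C^d$, where $f_1,f_2$ are entire and $f_2$ has no real zeros. Suppose $q(z_0)=0$, and restrict to the complex line through $0$ and $z_0$. The left side has residue $cm\ne0$ at $z_0$, where $m$ is the order of the zero. The right side is the derivative of a meromorphic function, so its residue is zero.

Hence $q$ has no zeros, and $\log q$ is entire with real part at most $|z|^2/2$. By the Borel–Carathéodory inequality, it is a polynomial of degree at most two. So $q$ is Gaussian, and dividing characteristic functions shows that $p$ is Gaussian. ∎

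**Corollary 2 (Gaussian characterization).** *For each $\theta\in[0,1]$, $r^\theta\equiv0$ if and only if $p$ is Gaussian. In particular, $\operatorname{Ent}(\pi_y)$ is independent of $y$ only for Gaussian priors.*

*Proof.* Apply Theorem 1 with $c=1$ and $F=\frac12|s|^2+\frac\theta2\operatorname{div}s$. Conversely, the posteriors of a Gaussian prior are translates of one another, so (3) is constant. ∎

## 4 Stability of Gaussian Exactness

We compare noisy laws in $L^1$ and clean laws in the half-space distance

$$d_H(p,g)=\sup_{H\text{ a half-space}}\Bigl|\int_H(p-g)\Bigr|.$$

**Theorem 3 (Logarithmic stability).** *Suppose $\mathbb E|X|^2\le M$ and $\int p|\log p|\le M$. If $\|r^\theta\|_{L^2(q)}\le\varepsilon$ for some $\theta\in[0,1]$ and $\varepsilon\in(0,\frac12]$, then there is a Gaussian density $g$ with*

$$d_H(p,g)+\|Pp-Pg\|_1\le\frac{C(d,M)}{\sqrt{\log(1/\varepsilon)}}.$$

No smoothness or log-concavity is assumed. The right side of (4) is an integer, so it vanishes once the left side is small. This yields a zero-free ball of radius about $\sqrt{\log(1/\varepsilon)}$. The proof is in Appendix B.

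### 4.1 Regimes of sharpness

Call a family of densities $p=e^\ell$ *uniformly regular* if there are constants $M_1,M_2,\dots$ such that every member satisfies

$$|\nabla\ell(0)|\le M_1,\qquad-\nabla^2\ell\succeq M_1^{-1}I,\qquad\sup|\nabla^j\ell|\le M_j\quad(j\ge2).$$

Such a family meets the moment and entropy bounds of Theorem 3 with a single $M$.

**Theorem 4 (Sharpness for $d\ge2$).** *Fix $d\ge2$, $v>0$, and $\theta\in[0,1]$. There are $c>0$ and a uniformly regular family $p_\varepsilon$, defined for all small $\varepsilon$ and tending to $\mathcal N(0,vI)$ in $L^1$, whose residuals satisfy $\|r^\theta\|_{L^2(Pp_\varepsilon)}\le\varepsilon$ and for which*

$$\min\bigl\{d_H(p_\varepsilon,g),\ \|Pp_\varepsilon-Pg\|_1\bigr\}\ge\frac c{\sqrt{\log(1/\varepsilon)}}\qquad\text{for every Gaussian }g.$$

Since $v$ is arbitrary, this happens at every signal-to-noise ratio. The restriction on dimension is necessary.

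**Theorem 5 (Smoothness helps on the line).** *Let $d=1$, and let $p$ belong to a uniformly regular family. If $\|r^\theta\|_{L^2(q)}\le\varepsilon$ for some $\theta\in[0,1]$ and $\varepsilon\in(0,\frac12]$, then for every $m$,*

$$\inf_{g\text{ Gaussian}}\|p-g\|_1\le C_m\bigl(\log(1/\varepsilon)\bigr)^{-m},$$

*where $C_m$ depends only on $m$ and the constants $M_j$.*

Appendices C and D contain the proofs.

## 5 Beyond Covariance: A Chromatic Expansion

Theorem 4 requires control of the residual at all orders. We obtain it from an identity that holds for every temperature.

Let $U=\sum_{k\ge1}\kappa^kU_k$ be a formal power series whose coefficients are polynomials on $\mathbb R^d$. The operator $P=e^{\Delta/2}$ acts invertibly on polynomials. Thus

$$W=\log Pe^U,\qquad U=\log P^{-1}e^W$$

are inverse bijections on such series.

A *diagram* $\Gamma$ has $V\ge1$ labelled vertices, $k_i\ge0$ labelled half-edges at vertex $i$, and a perfect matching of the half-edges into $E$ edges. Its value is

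$$\Gamma[W]=\frac1{V!\prod_ik_i!}\sum_{\iota:\,\text{edges}\to\{1,\dots,d\}}\ \prod_{i=1}^V\Bigl(\prod_{\text{half-edges }e\text{ at }i}\partial_{\iota(e)}\Bigr)W .$$

Let $\chi_\Gamma$ be the chromatic polynomial of the underlying multigraph. Call $\Gamma$ a *block* if it is connected, has at least two edges, and has no loop or cut vertex.

**Proposition 6 (Chromatic expansion).** *For every $\gamma$, as formal series,*

$$\log Pe^{\gamma U}=\sum_{\Gamma\text{ connected}}\chi_\Gamma(\gamma)\,\Gamma[W],\qquad U=\sum_{\Gamma\text{ connected}}(-1)^E\,\Gamma[W]. \tag{5}$$

*Consequently,*

$$\frac{P(Ue^U)}{Pe^U}-W-\frac12|\nabla W|^2=\mathcal S[W]:=\sum_{\Gamma\text{ block}}\chi'_\Gamma(1)\,\Gamma[W]. \tag{6}$$

*Proof.* Only finitely many diagrams contribute to each power of $\kappa$. Taylor expansion and Wick's formula give $P^{-1}e^W=1+\sum_\Gamma(-1)^E\Gamma[W]$. By the exponential formula, taking the logarithm keeps the connected diagrams. This proves the second identity in (5).

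For a positive integer $n$,

$$P\bigl((P^{-1}e^W)^n\bigr)(z)=\exp\Bigl(\frac12\sum_{a\ne b}\nabla_{z_a}\!\cdot\nabla_{z_b}\Bigr)e^{W(z_1)+\dots+W(z_n)}\Big|_{z_1=\dots=z_n=z}.$$

In the Wick expansion, each vertex now receives one of $n$ colours, and each edge must join different colours. The weight of $\Gamma$ is therefore $\chi_\Gamma(n)$, which is multiplicative over components. Taking logarithms proves the first identity for $\gamma=n$. Every coefficient on both sides is a polynomial in $\gamma$, so the identity holds for all $\gamma$.

Now differentiate at $\gamma=1$. A loop makes $\chi_\Gamma$ zero. At a cut vertex, $\chi_\Gamma=\chi_{\Gamma_1}\chi_{\Gamma_2}/\gamma$ with both factors vanishing at $1$, so $\chi_\Gamma'(1)=0$. The single vertex contributes $W$, and the single edge contributes $\frac12|\nabla W|^2$. The remaining diagrams are the blocks. ∎

The expansion accounts for each term in the decomposition of Goyal and Yadav. The vertex and the edge correspond to $Bs$. With $H=\nabla^2W$, the cycles contribute $\sum_{n\ge2}(-1)^n\operatorname{tr}H^n/(2n)$, which is $\Phi$ evaluated at $I+H$. The other blocks make up $\nu$. Among them, the triple edge gives the known term $\frac1{12}\|\nabla^3W\|_{\mathrm F}^2$.

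## 6 Conclusion

The covariance rule and time shifting are exact to first order in temperature only for Gaussian data, and one noise level suffices to decide this. As a test of Gaussianity, however, the residual is exponentially weak in dimension two and above, even on smooth strongly log-concave laws.

Our constants depend on the dimension, and we do not determine the optimal rate on the line. The examples of Theorem 4 are tuned to one noise level. We leave open whether a small residual over an interval of noise levels gives polynomial stability.

## Appendix A: Notation and Standard Estimates

Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the theorem being proved.

For $f\in L^1$, the function $Pf$ is entire and $|Pf(y+iw)|\le\|f\|_1e^{|w|^2/2}$ for real $y,w$. Cauchy's estimates then give

$$|\partial^\alpha Pf(y+iw)|\le C_\alpha\|f\|_1e^{|w|^2}. \tag{7}$$

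Completing the square gives

$$\mathbb E[e^{iw\cdot X}\mid Y=y]=e^{iw\cdot y-|w|^2/2}\,\frac{q(y+iw)}{q(y)}. \tag{8}$$

We also use three classical inequalities.

**Minimum modulus** (a consequence of Levin, 1964, Ch. I, Theorem 11). If $f$ is entire on $\mathbb C$, $f(0)=1$, and $R>0$, then on some circle $|\zeta|=\rho\in[R,2R]$ one has $\log|f|\ge-C\log\max_{|\zeta|\le11R}|f|$, with $C$ absolute.

**Esseen's inequality** (Feller, 1971, XVI.3). Suppose two laws on $\mathbb R$ with finite means have characteristic functions $f_1,f_2$, and the second has density at most $\beta$. For every $T>0$, their distribution functions differ by at most

$$\frac1\pi\int_{-T}^T\frac{|f_1(\omega)-f_2(\omega)|}{|\omega|}\,\mathrm d\omega+\frac{24\beta}{\pi T}.$$

**Gaussian log-Sobolev inequality.** If $g$ is a Gaussian density on $\mathbb R$ of variance $\beta$, then $\mathrm{KL}(f\|g)\le\frac\beta2\int|(\log(f/g))'|^2f$.

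## Appendix B: Proof of Logarithmic Stability

*Proof of Theorem 3.* We may assume that $\varepsilon$ is small.

**Extension of the residual.** The field $F=q^3r^\theta$ is a homogeneous cubic polynomial in $q$, $P(p\log p)$, and their derivatives. By (7), it is entire, is $C$-Lipschitz on $\mathbb R^d$, and satisfies $|F(y+iw)|\le Ce^{3|w|^2}$.

Since $q\le1$, we have $\int|F|^2\le\varepsilon^2$. If $|F|=\mu$ at a real point, then $|F|\ge\mu/2$ on a ball of radius $c\mu$. Hence

$$\sup_{\mathbb R^d}|F|\le C\varepsilon^{2/(d+2)}. \tag{9}$$

The three-lines theorem, applied to $\zeta\mapsto F(y+\zeta w)$ on $0\le\operatorname{Im}\zeta\le2$, gives

$$|F(y+iw)|\le C\varepsilon^{1/(d+2)}e^{6|w|^2}.$$

**A zero-free ball.** Jensen's inequality gives $q(0)\ge c$. Let $u\in\mathbb C^d$ be a unit vector and $R\ge1$. By the minimum-modulus estimate, $|q(\zeta u)|\ge e^{-CR^2}$ on some circle of radius in $[R,2R]$. By (4), the number of zeros inside that circle is at most $\varepsilon^{1/(d+2)}e^{CR^2}$. This is less than one for

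$$R=c_0\sqrt{\log(1/\varepsilon)}$$

with $c_0$ small. So $q$ has no zeros in the complex ball $|z|<R$.

Put $L=\log q$ on this ball. Since $\operatorname{Re}L\le R^2/2$ and $|L(0)|\le C$, the Borel–Carathéodory inequality gives $|L|\le CR^2$ for $|z|\le R/2$. By Cauchy's estimates,

$$|\nabla^2L(z)|\le C,\qquad|\nabla^3L(z)|\le C/R\qquad(|z|\le R/4). \tag{10}$$

Let $Q$ be the quadratic Taylor polynomial of $L$ at $0$. Its coefficients are bounded, by (7) and (10). The remainder $D=L-Q$ satisfies

$$|\nabla^jD(z)|\le C|z|^{3-j}/R\qquad(j=0,1,2,\ \ |z|\le R/4).$$

**Nondegeneracy.** We claim that for small $\varepsilon$, the eigenvalues of $-\nabla^2Q$ lie in $[c,1-c]$. Otherwise there is a sequence of admissible densities with $\varepsilon\to0$ and $Q\to Q_\infty$, where $-\nabla^2Q_\infty$ has an eigenvalue outside $(0,1)$.

By the moment bound, a subsequence converges weakly to a law $\mu$. This law is absolutely continuous, because $\int_{\{p>K\}}p\le M/\log K$ for $K>1$. The noisy densities converge pointwise, so $P\mu=e^{Q_\infty}$. Therefore $\mu$ is Gaussian with covariance $\Sigma\succ0$, and $-\nabla^2Q_\infty=(I+\Sigma)^{-1}$. This is a contradiction.

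It follows that $e^Q\propto Pg$ for a Gaussian density $g$ whose posterior covariance $I+\nabla^2Q$ is at least $cI$.

**The noisy law.** For real $|y|\le c_1R$ with $c_1$ small,

$$|q-e^Q|\le e^Q|D|e^{|D|}\le CR^{-1}e^{-c|y|^2}.$$

Both $q$ and $e^Q$ have mass $O(R^{-2})$ outside this ball. Thus $\|q-e^Q\|_1\le C/R$, and normalizing gives $\|q-Pg\|_1\le C/R$.

**The clean law.** Fix a real unit vector $u$, and let $|y|,|\omega|\le c_1R$. By (8), the posterior characteristic functions of $u\cdot X$ under $p$ and $g$ have ratio $e^\xi$, where $\xi=D(y+i\omega u)-D(y)$. Since $\nabla D(y)$ is real,

$$|\xi|\le C|\omega|(|y|^2+\omega^2)/R,\qquad|\operatorname{Re}\xi|\le Cc_1\omega^2 .$$

For small $c_1$, the two characteristic functions therefore differ by at most $|\xi|e^{-c\omega^2}$. Esseen's inequality with $T=c_1R$ shows that the two posteriors differ by at most $C(1+|y|^2)/R$ on every half-space. This bound is trivial for $|y|>c_1R$. Integrating against $q$ and using $\|q-Pg\|_1\le C/R$ gives $d_H(p,g)\le C/R$. ∎

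## Appendix C: Why the Logarithm Cannot Be Removed

We first prove a product estimate, and then use it to construct the densities.

For a polynomial $f$ on $\mathbb R^2$, put

$$[f]_n=\max_{|\alpha|=n}2^{\alpha_2}|\partial^\alpha f(0)|.$$

Then $[\partial^\beta f]_n\le[f]_{n+|\beta|}$, and Leibniz's rule gives $[fg]_n\le\sum_k\binom nk[f]_k[g]_{n-k}$.

Let $\mathcal A$ consist of the series $f=\sum_{k\ge1}\kappa^kf_k$ in which $f_k$ has only monomials of degrees $k,k-2,\dots$. With $\eta=1/256$, define

$$\|f\|=\sum_{n,j\ge0}\eta^j\frac{j!}{(n+2j)!}\,[f_{n+2j}]_n .$$

**Lemma 7 (Balanced products).** *Let $f^1,\dots,f^V\in\mathcal A$. Let the multi-indices $\beta_i$ have orders $e_i$, with $\sum_ie_i=2J$ and $\max_ie_i\le J$ for an integer $J$. Then $\prod_i\partial^{\beta_i}f^i\in\mathcal A$, and*

$$\Bigl\|\prod_i\partial^{\beta_i}f^i\Bigr\|\le\eta^J\,\frac{\prod_ie_i!}{J!}\prod_i\|f^i\|.$$

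*Proof.* The norm is additive over homogeneous pieces. So we may take $f^i$ to be $\kappa^{m_i}$ times a homogeneous polynomial of degree $n_i=m_i-2j_i\ge e_i$, normalized so that $\|f^i\|=\eta^{j_i}$. Put $u_i=n_i-e_i$, and let $m,u,j$ be the sums of the $m_i,u_i,j_i$.

The product has order $m$ in $\kappa$ and degree $u=m-2(j+J)$, so it lies in $\mathcal A$. By Leibniz's rule, its norm is at most

$$\eta^{j+J}\,\frac{(j+J)!}{\prod_ij_i!}\binom u{(u_i)}\Big/\binom m{(m_i)},$$

where the brackets are multinomial coefficients.

Split $e_i=e_i'+e_i''$ into nonnegative integers with $\sum e_i'=\sum e_i''=J$. Since $m_i=u_i+(e_i'+j_i)+(e_i''+j_i)$, concatenation of words gives

$$\binom m{(m_i)}\ge\binom u{(u_i)}\binom{J+j}{(e_i'+j_i)}\binom{J+j}{(e_i''+j_i)}.$$

The norm is therefore at most

$$\frac{\eta^{j+J}}{(J+j)!}\prod_i\frac{(e_i'+j_i)!\,(e_i''+j_i)!}{j_i!}\le\frac{\eta^{j+J}}{(J+j)!}\prod_i(e_i+j_i)!.$$

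Finally, $e_i\le J$ implies

$$\prod_i\frac{(e_i+j_i)!}{e_i!}\le\prod_i\frac{(J+j_i)!}{J!}\le\frac{(J+j)!}{J!}.\qquad∎$$

*Proof of Theorem 4.* It suffices to treat $d=2$. Appending independent Gaussian coordinates leaves the norm of the residual unchanged, and our distance bound uses only the first coordinate.

**The equation.** Put $b=v/(1+v)$ and $\lambda=\frac12(1-(1-\theta)b)>0$. For smooth compactly supported $U$, consider

$$p(x)\propto\exp\bigl(-|x|^2/(2v)+U(x/\sqrt b)\bigr). \tag{11}$$

With $z=\sqrt b\,y$, the posterior of $X/\sqrt b$ has density proportional to $e^{U(x)-|x-z|^2/2}$. Its mean is $z+\nabla W(z)$ and its covariance is $I+\nabla^2W(z)$, where $W=\log Pe^U$. By (3), $\Psi^\theta(y)=\Xi[U](z)+\text{const}$, where

$$\Xi[U]=\frac{P(Ue^U)}{Pe^U}-W-\frac12|\nabla W|^2-\lambda\Delta W.$$

By (6), the formal equation $\Xi[U]=0$ reads $\lambda\Delta W=\mathcal S[W]$.

**A quadratic bound on blocks.** In a block, $V\ge2$ and every degree is at least two. Put $e_i=k_i-2$ and $J=E-V$, so that $\sum e_i=2J$. Deleting vertex $i$ leaves a connected graph. Hence $E-k_i\ge V-2$, which says that $e_i\le J$. Lemma 7 thus applies to derivatives of the entries of $\nabla^2W$.

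Suppose these entries lie in $\mathcal A$ and have norm at most $a\le1/256$. Summing over the $2^E$ index assignments gives

$$\|\Gamma[W]\|\le\frac{2^E\eta^Ja^V}{V!\,J!}.$$

For given $V$ and $J$, there are at most $4^E$ degree sequences. Each has at most $2^EE!\le4^EV!\,J!$ matchings. Whitney's formula

$$\chi_\Gamma(\gamma)=\sum_{S\subseteq\text{edges}}(-1)^{|S|}\gamma^{\#\text{components of }S}$$

gives $|\chi_\Gamma'(1)|\le V2^E\le4^E$. Therefore $\mathcal S[W]\in\mathcal A$ and

$$\|\mathcal S[W]\|\le\sum_{V\ge2,\,J\ge0}128^{V+J}\eta^Ja^V\le2^{16}a^2. \tag{12}$$

**A formal solution.** For a polynomial $f$, let $Tf$ be the polynomial with $\Delta Tf=f$ and $Tf=\partial_1Tf=0$ on $\{x_1=0\}$. It raises homogeneous degree by two. From $\partial_1^2Tf=f-\partial_2^2Tf$ we get $[Tf]_{n+2}\le[f]_n+\frac14[Tf]_{n+2}$. So for $f\in\mathcal A$, each entry of $\nabla^2Tf$ has norm at most $\frac43\|f\|$.

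Let $a=2^{-18}\lambda$ and $w=\frac a{24}(x_1^3-3x_1x_2^2)$. Then $\Delta w=0$, and the entries of $\kappa\nabla^2w$ have norm at most $a/2$. Define

$$W=\kappa w+\lambda^{-1}T\mathcal S[W].$$

Blocks have at least two vertices, so this determines each $W_k$ from $W_1,\dots,W_{k-1}$. The solution satisfies $\lambda\Delta W=\mathcal S[W]$. Since

$$\frac a2+\frac4{3\lambda}\,2^{16}a^2=\frac{5a}6,$$

induction on truncations, using (12), shows that all entries of $\nabla^2W$ lie in $\mathcal A$ with norm at most $a$.

The polynomial $W_k$ has no affine part. For $n=k-2j$, its homogeneous part of degree $n+2$ is bounded by $\eta^{-j}\frac{k!}{j!\,n!}(2|z|)^{n+2}$. Since $k!/(j!\,n!)\le2^kk^j$,

$$|W_k(z)|\le C^k(\sqrt k+|z|)^{k+2}\qquad(z\in\mathbb C^2).$$

**Return to the clean potential.** Let $U=\log P^{-1}e^W$. Then $U_1=w$, because $w$ is harmonic. We claim that

$$|U_k(z)|\le C_0^k(\sqrt k+|z|)^{k+2}\qquad(z\in\mathbb C^2). \tag{13}$$

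By (5), $U_k$ is a sum over connected diagrams whose vertices carry $W_{l_1},\dots,W_{l_V}$, with $\sum l_i=k$. A nonzero term has $k_i\le l_i+2$, so $V\le k$ and $V-1\le E\le3k/2$. There are at most $C^k$ choices of $V$, $(l_i)$, and $(k_i)$.

Put $\rho=\sqrt k+|z|$. Cauchy's estimates give $|\partial^\alpha W_l(z)|\le\alpha!\,C^l\rho^{l+2-|\alpha|}$ for $l\le k$. Each term is thus at most $C^k\rho^{k+2V-2E}/V!$. The number of matchings is at most $2^EE!\le C^kV!\,\rho^{2(E-V+1)}$. Multiplying these bounds proves (13).

**Truncation.** Let $N$ be a large integer, and put

$$U^N_\zeta=\sum_{k=1}^N\zeta^kU_k,\qquad\zeta_0=\frac1{2C_0\sqrt N},\qquad t(x)=1+\frac{|x|}{\sqrt N}.$$

Summing a geometric series in (13) gives, for complex $x$ and $\zeta$,

$$|U^N_\zeta(x)|\le N\,t(x)^3|\zeta|/\zeta_0\qquad\text{whenever }t(x)^3|\zeta|\le\zeta_0. \tag{14}$$

We will choose a large $A$ and then a small $\delta$, both independent of $N$, with $\delta(1+3A)^3\le\frac12$. From now on $\kappa$ denotes the number $\delta\zeta_0$. Fix a smooth cutoff $0\le\psi\le1$ that equals one on the unit ball and vanishes outside the ball of radius two. Define

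$$\widetilde U(x)=\psi\bigl(x/(A\sqrt N)\bigr)\,U^N_\kappa(x).$$

By (14) on the complex ball of radius $3A\sqrt N$, and Cauchy's estimates,

$$|\widetilde U|\le N,\qquad|\nabla^j\widetilde U|\le C_{A,j}\,\delta N^{1-j/2}\quad(j\ge0). \tag{15}$$

For complex $|x|\le2A\sqrt N$ we have $C_0\kappa(\sqrt N+|x|)\le\frac12$. So (13) also gives

$$|U^N_\kappa(x)|\le C\kappa(1+|x|)^3,\qquad|U^N_\kappa(x)-\kappa w(x)|\le C\kappa^2(1+|x|)^4. \tag{16}$$

In particular $\nabla\widetilde U(0)=O(\kappa)$. Let $p_N$ be the density (11) with potential $\widetilde U$. For small $\delta$, these densities form a uniformly regular family.

**The residual in the bulk.** Fix a real $z$ with $|z|\le\sqrt N$. Let $\mathbf m$ be the vector with entries

$$\partial^\alpha P(\widetilde U^\ell e^{\widetilde U})(z),\qquad|\alpha|\le3,\quad\ell\in\{0,1\}.$$

Then $(Pe^{\widetilde U})^3\,\nabla\Xi[\widetilde U]=\mathcal Q(\mathbf m)$ at $z$, for a fixed homogeneous cubic map $\mathcal Q$.

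Expand $(U^N_\zeta)^\ell e^{U^N_\zeta}=\sum_kf_{\ell,k}\zeta^k$, and let $\mathbf m_N(\zeta)$ have entries $\sum_{k\le N}\zeta^k\partial^\alpha Pf_{\ell,k}(z)$. Through order $N$, these agree with the corresponding series for the formal solution. Hence the polynomial $\mathcal Q(\mathbf m_N(\zeta))$ is divisible by $\zeta^{N+1}$.

By (14) and Cauchy's estimate in $\zeta$,

$$|f_{\ell,k}(x)|\le e^{2N}\bigl(t(x)^3/\zeta_0\bigr)^k.$$

Also $t(x)^{3N}\le e^{CN}e^{|x-z|^2/8}$, and derivatives of the Gaussian kernel through order three are at most $Ce^{-3|x-z|^2/8}$. It follows that $|\mathbf m_N(\zeta)|\le e^{C_1N}$ for $|\zeta|\le\zeta_0$, with $C_1$ independent of $A$ and $\delta$. The Schwarz lemma now gives

$$|\mathcal Q(\mathbf m_N(\kappa))|\le Ce^{3C_1N}\delta^{N+1}.$$

To compare $\mathbf m$ with $\mathbf m_N(\kappa)$, split the integrals at $|x|=A\sqrt N$. Inside, the integrands differ by the Taylor tail $\sum_{k>N}\kappa^kf_{\ell,k}$. Outside, we bound them separately, using $|\widetilde U|\le N$ and $|x-z|\ge(A-1)\sqrt N$. After enlarging $C_1$,

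$$|\mathbf m-\mathbf m_N(\kappa)|\le Ce^{2N}\bigl(\delta(1+A)^3\bigr)^{N+1}+e^{C_1N-(A-1)^2N/8}.$$

Taking $A$ large and then $\delta$ small gives $|\mathcal Q(\mathbf m)|\le e^{-4N}$. Since $Pe^{\widetilde U}\ge e^{-N}$,

$$|\nabla\Xi[\widetilde U](z)|\le e^{-N}\qquad(|z|\le\sqrt N).$$

**The residual in the tail.** For arbitrary real $z$, move the derivatives in $\mathbf m$ onto $\widetilde U^\ell e^{\widetilde U}$. By (15), $|\mathbf m|\le CN^C\,Pe^{\widetilde U}(z)$, so $|\nabla\Xi[\widetilde U]|\le CN^C$ everywhere.

Under the prior $\mathcal N(0,vI_2)$, the event $|\sqrt b\,Y|>\sqrt N$ has probability $e^{-N/(2v)}$. Decrease $\delta$ so that $|\widetilde U|\le N/(8v)$. The event then has probability at most $e^{-N/(4v)}$ under $p_N$. Combining the two regions,

$$\|r^\theta\|_{L^2(Pp_N)}\le e^{-cN}. \tag{17}$$

**Distance from all Gaussians.** Let $g_0$ be the density of $\mathcal N(0,vI_2)$. By (16), $\widetilde U/\kappa\to w$ pointwise as $N\to\infty$, and

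$$|e^{\widetilde U(x)}-1|/\kappa\le C(1+|x|)^3e^{C_A\delta(1+|x|)^2}.$$

For small $\delta$, dominated convergence applies. Since $w$ is odd, the normalizing constant changes by $o(\kappa)$, and

$$p_N=g_0\bigl(1+\kappa\,w(\cdot/\sqrt b)\bigr)+o(\kappa)\qquad\text{in }L^1.$$

Averaging $x_1^3-3x_1x_2^2$ over $x_2\sim\mathcal N(0,v)$ gives the Hermite polynomial $x_1^3-3vx_1$. Write $\bar f$ for the density of $X_1+\sqrt2Z_1$ when $X\sim f$. Then, uniformly on $\mathbb R$,

$$\bar p_N=\bar g_0+c_*\kappa\,\bar g_0'''+o(\kappa),\qquad c_*\ne0.$$

The function $\bar g_0'''/\bar g_0$ is a polynomial of degree exactly three. So the third finite difference of $\log\bar p_N$ at the points $0,1,2,3$ has modulus at least $c\kappa$. For any Gaussian $g$, the same difference of $\log\bar g$ is zero. As $\bar p_N\ge c$ at these points, $\|\bar p_N-\bar g\|_\infty\ge c\kappa$.

On the other hand, integration by parts gives $\|\bar p_N-\bar g\|_\infty\le d_H(p_N,g)$. Convolving the noisy marginal once more gives $\|\bar p_N-\bar g\|_\infty\le\|Pp_N-Pg\|_1$. Both distances are thus at least $c/\sqrt N$. In view of (17), choosing $N=\lceil C\log(1/\varepsilon)\rceil$ completes the proof. ∎

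## Appendix D: Proof of the One-Dimensional Improvement

*Proof of Theorem 5.* Take $R=c_0\sqrt{\log(1/\varepsilon)}$ from Appendix B, and assume that $R$ is large.

Let $x_y$ be the mode and $m(y)$ the mean of $\pi_y$. Uniform regularity gives $|x_y|\le C(1+|y|)$, $|m(0)|\le C$, and

$$|\partial_x^j\pi_y(x)|\le C_je^{-c(x-x_y)^2}\qquad(j\ge0). \tag{18}$$

The spectral bound of Goyal and Yadav (2026, Section 4.1) states that

$$(1+M_2)^{-1}\le B\le(1+M_1^{-1})^{-1}<1.$$

**Covariance is controlled by negentropy.** For real $|y|\le\sqrt R$, Jensen's inequality gives $q(y)\ge e^{-CR}$. By (9), $|\Psi^\theta(y)-\Psi^\theta(0)|\le e^{-cR^2}$ there. By (1) and (2),

$$\Psi^\theta=\tfrac12\bigl((1-\theta)B-\log B\bigr)+\nu+\text{const}.$$

The derivative of the first term with respect to $B$ is at most $-1/(2M_1)$. Hence

$$|B(y)-B(0)|\le C\bigl(\nu(y)+\nu(0)+e^{-cR^2}\bigr)\qquad(|y|\le\sqrt R). \tag{19}$$

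**A bootstrap.** Let $(\mathrm H_a)$ be the statement that $|B(y)-B(0)|\le CR^{-a}$ for real $|y|\le c\sqrt R$, with constants allowed to depend on $a$. Statement $(\mathrm H_{1/2})$ follows from (10). We show that $(\mathrm H_a)$ implies $(\mathrm H_{3a/2})$, shrinking $c$ as needed.

By (10), $B$ is holomorphic and bounded for $|z|\le R/4$. Apply the two-constants theorem on the upper and lower half-discs of radius $c\sqrt R$. Within a fixed fraction of that radius, the diameter has harmonic measure at least $3/4$. Thus, with $\beta=R^{-3a/4}$,

$$|B(z)-B(0)|\le C\beta\qquad(z\in\mathbb C,\ |z|\le c\sqrt R).$$

By (8), the log-characteristic function of $\pi_y$ has second derivative $-B(y+i\omega)$. For $|y|,|\omega|\le c\sqrt R$, the characteristic functions of $\pi_y$ and $\mathcal N(m(y),B(0))$ therefore differ by at most $C\beta\omega^2e^{-c\omega^2}$. For larger $|\omega|$, both are $O(|\omega|^{-j})$ for every $j$, by (18).

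Fourier inversion shows that the two densities differ by $O(\beta)$ in $C^2(\mathbb R)$. Comparing the second derivatives of their logarithms at $m(y)$ gives

$$\ell''(m(y))=-\mu+O(\beta),\qquad\mu=B(0)^{-1}-1\in[M_1^{-1},M_2].$$

Since $m'=B\ge c$ and $|m(0)|\le C$, it follows that

$$|\ell''(x)+\mu|\le C\beta\qquad(|x|\le c\sqrt R). \tag{20}$$

The log-density ratio of $\pi_y$ to $\mathcal N(x_y,B(0))$ has derivative $\int_{x_y}^x(\ell''+\mu)$. Restrict $|y|\le c\sqrt R$ so that $x_y$ lies in the middle half of the interval in (20). This derivative is then at most $C\beta|x-x_y|$ on that interval, and at most $C|x-x_y|$ elsewhere. The log-Sobolev inequality and (18) give

$$\nu(y)\le C\beta^2+Ce^{-cR}\le CR^{-3a/2}.$$

Substituting into (19) proves $(\mathrm H_{3a/2})$.

**The clean density.** After finitely many steps, (20) holds with $\beta\le R^{-2m}$, for any prescribed $m$. Let $x_*$ be the mode of $p$, which is bounded. The same log-Sobolev estimate gives $\mathrm{KL}(p\,\|\,\mathcal N(x_*,1/\mu))\le C_mR^{-4m}$. Pinsker's inequality completes the proof. ∎

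## Appendix E: Extended Related Work

**Gaussian characterizations in the Gaussian channel.** Alghamdi and Calmon (2021) show that a polynomial posterior mean forces a Gaussian or constant input. Calmon et al. (2018) and Barnes and Dytso (2025) prove a $1/\sqrt{\log(1/\varepsilon)}$ bound for the clean law when the posterior mean is nearly linear.

That hypothesis bounds the relative Fisher information of the noisy law, which is consequently polynomially close to a Gaussian by the log-Sobolev inequality. The logarithm there comes from deconvolution alone. Our hypothesis is nonlinear and involves $p\log p$. Theorem 4 shows that for it, the logarithmic loss is already present in the noisy law.

**Complex zeros.** The passage from zero-free transforms to Gaussianity is classical. The sequence of steps in Appendix B, from a zero-free disc to Borel–Carathéodory to Esseen's inequality, follows Sapogov's stability proof for Cramér's theorem (see Linnik and Ostrovskii, 1977). Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021) give quantitative versions for other zero-free regions. Zhang (2026) uses complex zeros to characterize Gaussian inputs by analyticity of the minimum mean-square error at zero signal-to-noise ratio. Our addition is (4), which extracts a zero-free region from the tempering residual.

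**Diagrams and analytic norms.** Proposition 6 combines the diagram formula for Wick products (Janson, 1997) with a replica argument. The reduction to blocks parallels Mayer's irreducible cluster expansion, and $|\chi_\Gamma'(1)|$ is the beta invariant of Crapo (1967). Non-separable graphs also appear in derivatives of entropy along the heat flow (Mansanarez, 2025).

The factorial weights in Appendix C are adapted from the formal norms of Boutet de Monvel and Krée (1967). Truncating a divergent series at its smallest term is a standard device. Here the two apply because blocks satisfy the balance condition of Lemma 7, so the nonlinear equation can be solved without loss of derivatives.
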